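\documentclass[leqno,11pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\s}{\sigma}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\title{A Short Proof of the Positivity of the Neural Tangent Kernel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The Neural Tangent Kernel (NTK) governs the training of wide neural networks, and its strict positivity is what allows gradient descent to fit arbitrary labels. Carvalho, Costa, Mour\~ao and Oliveira proved this positivity for feedforward networks of every depth whose activation is continuous, almost everywhere differentiable and not a polynomial. We give a one-page proof of their theorem, with and without biases. It rests on a single identity, obtained from a linear relation among neurons: integrating the identity shows that the activation is $C^1$, and differentiating it gives a shorter relation.
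\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

When a very wide neural network is trained by gradient descent on the quadratic loss, its errors evolve approximately by a linear equation. The matrix of this equation is the Neural Tangent Kernel (NTK) of~\cite{Jacot}, evaluated on the training inputs. In the infinite width limit, the errors tend to zero for every choice of labels exactly when this matrix is strictly positive definite.

Carvalho, Costa, Mour\~ao and Oliveira~\cite{CCMO} showed that, for a network with biases and a non-polynomial activation $\s$, this happens whenever the inputs are distinct. The heart of the matter is to exclude linear relations
\[
\sum_{i=1}^N u_i\,\s(w\cdot x_i+b)=0\qquad\text{for all } w,b .
\]
If $\s$ is smooth, the terms can be removed one at a time by differentiation. If $\s$ is only continuous this seems to be impossible, and most of the work in~\cite{CCMO} goes into a substitute based on finite differences.

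The point of this note is that no substitute is needed. Move the parameters along a line on which exactly one of the $N$ arguments stays fixed. Integrating along the line expresses $\s$ through its own primitive, so $\s$ is $C^1$. Differentiating along the same line then removes the fixed term, and leaves a shorter relation for the continuous function $\dot\s$. The resulting induction handles all layers, with or without biases.

\subsection{Feedforward neural networks and the neural tangent kernel}
\label{sec:setting}

We work in the setting of~\cite{CCMO}. A network with layer widths $n_0,\dots,n_L$, activation $\s:\R\to\R$ and bias intensity $\beta\geq0$ is given by
\[
f^{(1)}(x)=\frac{1}{\sqrt{n_0}}W^{(0)}x+\beta b^{(0)},\qquad
f^{(\ell+1)}(x)=\frac{1}{\sqrt{n_\ell}}W^{(\ell)}\s\big(f^{(\ell)}(x)\big)+\beta b^{(\ell)} .
\]
At initialization the weights and biases are independent centered Gaussians, with variances $\rho_W^2>0$ and $\rho_b^2>0$. In the infinite width limit, the covariance $\hat\Sigma^{(\ell)}$ of layer $\ell$ and the NTK $\Theta^{(\ell)}_\infty$ are the kernels on $\R^{n_0}$ determined by
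\begin{align}
\hat\Sigma^{(1)}(x,y)&=\alpha^2\,x\cdot y+\gamma^2,\qquad\qquad
\Theta^{(1)}_\infty(x,y)=\frac{1}{n_0}\,x\cdot y+\beta^2, \label{first}\\
\hat\Sigma^{(\ell+1)}(x,y)&=\rho_W^2\,\E\big[\s(f(x))\,\s(f(y))\big]+\rho_b^2\beta^2, \label{cov}\\
\Theta^{(\ell+1)}_\infty(x,y)&=\rho_W^2\,\Theta^{(\ell)}_\infty(x,y)\,\E\big[\dot\s(f(x))\,\dot\s(f(y))\big]
+\E\big[\s(f(x))\,\s(f(y))\big]+\beta^2, \label{ntk}
\end{align}
where $f$ is a centered Gaussian process with covariance $\hat\Sigma^{(\ell)}$ and $\dot\s$ is the derivative of $\s$. Of the constants $\alpha$ and $\gamma$ we use only that $\alpha\neq0$, and that $\gamma=0$ if and only if $\beta=0$.\footnote{The network above gives $\alpha^2=\rho_W^2/n_0$ and $\gamma^2=\beta^2\rho_b^2$, while the formula printed in~\cite{CCMO} has $\alpha^2=\rho_W^2/\sqrt{n_0}$ and $\gamma^2=\beta\rho_b^2$. Both are covered.}

We take these recursions as the definition of the NTK. As in~\cite{CCMO}, it is understood that the expectations in them are finite, so that the kernel exists. No other growth condition is placed on $\s$.

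\subsection{Main results}

For a kernel $K$ and inputs $X=\{x_1,\dots,x_N\}$, write $K_X$ for the matrix $[K(x_i,x_j)]_{i,j}$. In the case of the NTK we write $\Theta^{(\ell)}_X$.

\begin{definition}
\label{def}
A symmetric kernel $K$ is \emph{strictly positive definite} if $u^\intercal K_Xu>0$ whenever $x_1,\dots,x_N$ are distinct and $u\in\R^N\setminus\{0\}$. Vectors $a_1,\dots,a_N$ are \emph{pairwise non-proportional} if they are non-zero and none is a scalar multiple of another.
\end{definition}

The two statements to be proved are Theorems 1 and 2 of~\cite{CCMO}.

\begin{theorem}[Networks with biases]
\label{thm:bias}
Let $\s$ be continuous, differentiable almost everywhere and not a polynomial. If $\beta\neq0$, then the kernel $\Theta^{(L)}_\infty$ is strictly positive definite for every $L\geq2$.
\end{theorem}

\begin{theorem}[Networks with no biases]
\label{thm:nobias}
Let $\s$ be as in Theorem~\ref{thm:bias}. If $\beta=0$ and $x_1,\dots,x_N$ are pairwise non-proportional, then the matrix $\Theta^{(L)}_X$ is strictly positive definite for every $L\geq2$.
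\end{theorem}

\begin{remark}
The word ``non-zero'' in Definition~\ref{def} is redundant for $N\geq2$. For $N=1$ it is needed, since $\beta=0$ and $\s=\tanh$ give $\Theta^{(2)}_\infty(0,0)=0$.
\end{remark}

Both theorems follow from a characterization of polynomials, whose case $d=2$ is Theorem~3 of~\cite{CCMO}.

\begin{theorem}
\label{thm:poly}
Let $a_1,\dots,a_N\in\R^d$ be pairwise non-proportional and let $u\in\R^N\setminus\{0\}$. Every continuous function $\s:\R\to\R$ satisfying
\begin{equation}
\label{relation}
\sum_{i=1}^N u_i\,\s(w\cdot a_i)=0\qquad\text{for all } w\in\R^d
\end{equation}
is a polynomial.
\end{theorem}

\subsection{Related work}

Jacot, Gabriel and Hongler~\cite[Proposition 2]{Jacot} proved positivity for inputs on the sphere and Lipschitz non-polynomial activations. They treat the first hidden layer with Hermite expansions and a criterion for positive definiteness on spheres. Bounding the NTK below by a covariance kernel, and then inducting on the depth, is their scheme, and we follow it. Du, Lee, Li, Wang and Zhai~\cite{Du} dealt with non-parallel inputs and analytic non-polynomial activations.

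The general theorems are due to~\cite{CCMO}. Their proof reduces a degenerate Gaussian vector to a non-degenerate one and restricts the resulting relation to a suitable plane, with separate lemmas for $\beta\neq0$ and $\beta=0$. It then shows that the finite differences of $\s$ of order $N-1$ vanish, and finally that a continuous function with this property is a polynomial. Deeper layers are treated by a further argument. Section~2 of that paper proves the planar case of Theorem~\ref{thm:poly} for $\s\in C^{N-1}$, and our differentiation step is the one used there.

Theorem~\ref{thm:poly} is itself classical, and there are two standard routes to it. The first is elimination by finite differences, followed by Fr\'echet's theorem on functions with vanishing differences. It goes back to Wilson~\cite{Wilson}; see~\cite{AS} for the history and~\cite[Appendix B]{Forre} for a recent account of the method. The second passes to mollifications of $\s$, or to distributions, as in the work of Buhmann and Pinkus~\cite{BP} on ridge functions. Mollification also underlies the density theorem of Leshno, Lin, Pinkus and Schocken~\cite{LLPS}, from which Pinkus~\cite[Theorem 5.1]{Pinkus} deduces the linear independence needed when $\beta\neq0$. Both routes replace the derivative of $\s$ by something weaker, and so need a second result to recover $\s$: Fr\'echet's theorem in the first, and in the second a passage to the limit or the description of distributions with a vanishing derivative. The proof below has no such second stage. It uses only first derivatives and the fundamental theorem of calculus.

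Integrating a functional equation to gain regularity is also an old device; see Kac~\cite{Kac} and Acz\'el~\cite{Aczel}. It is used in~\cite{Forre} to prove Fr\'echet's theorem, and general regularity theorems for equations of this kind are given in~\cite{Swiatak}. We therefore claim neither the statements nor the individual devices as new. Our contribution is to integrate and differentiate the same identity within one induction step, and to apply the result in every dimension, which removes the reductions and case distinctions described above.

\subsection{Paper overview}

Section~\ref{sec:warm} shows the idea in an example and is not used later. Section~\ref{sec:poly} proves Theorem~\ref{thm:poly}, and Section~\ref{sec:general} deduces Theorems~\ref{thm:bias} and~\ref{thm:nobias}. These last two sections contain the whole proof and use no result from the references.

\section{The positivity of the NTK I: a warm-up with three inputs}
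\label{sec:warm}

Take $L=2$, $n_0=1$, $\beta\neq0$ and the inputs $-1,0,1$. If $u=(1,-2,1)$ were a null vector of $\Theta^{(2)}_X$, the middle term of~\eqref{ntk} would force
\[
2\s(b)=\s(b-w)+\s(b+w)\qquad\text{for all } w,b\in\R .
\]
The left side does not depend on $w$. Integrating over $w\in[0,1]$ gives $2\s(b)=\int_{b-1}^{b+1}\s$, so the continuous function $\s$ is in fact $C^1$. We may now differentiate in $w$, which gives the shorter relation $\dot\s(b-w)=\dot\s(b+w)$. Hence $\dot\s$ is constant and $\s$ is a polynomial. The general case takes the same two steps.

\section{A characterization of polynomial functions}
\label{sec:poly}

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
We use induction on $N$, for all continuous $\s$ at once. Dropping the terms with $u_i=0$, we may assume that every $u_i$ is non-zero. If $N=1$, then $\s=0$, because $a_1\neq0$.

Let $N\geq2$. Choose $v$ orthogonal to $a_N$ such that $t_i:=v\cdot a_i\neq0$ for all $i<N$. Almost every $v\in a_N^\perp$ will do: since $a_i$ is not a multiple of $a_N$, the equation $v\cdot a_i=0$ defines a proper subspace of $a_N^\perp$. Replacing $w$ by $w+sv$ in~\eqref{relation}, we obtain
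\begin{equation}
\label{line}
-u_N\,\s(w\cdot a_N)=\sum_{i<N}u_i\,\s(w\cdot a_i+s\,t_i)\qquad\text{for all } w\in\R^d,\ s\in\R .
\end{equation}

\emph{Integrate~\eqref{line} over $s\in[0,1]$.} If $S$ is a primitive of $\s$, this gives
\[
-u_N\,\s(w\cdot a_N)=\sum_{i<N}\frac{u_i}{t_i}\,\big(S(w\cdot a_i+t_i)-S(w\cdot a_i)\big).
\]
The right side is a $C^1$ function of $w$. Taking $w=y\,a_N/|a_N|^2$, we see that $\s(y)$ is a $C^1$ function of $y\in\R$.

\emph{Differentiate~\eqref{line} at $s=0$.} This is now allowed, and gives
\[
\sum_{i<N}u_i\,t_i\,\dot\s(w\cdot a_i)=0\qquad\text{for all } w\in\R^d .
\]
This is a relation of the form~\eqref{relation} for the continuous function $\dot\s$, with $N-1$ non-zero coefficients. By the induction hypothesis $\dot\s$ is a polynomial, and hence so is $\s$.
\end{proof}

\section{The positivity of the NTK II: the general case}
\label{sec:general}

Fix inputs $X=\{x_1,\dots,x_N\}$, and let $\s$ be continuous, differentiable almost everywhere and not a polynomial. Recall that the Gram matrix of vectors $a_1,\dots,a_N$ is the positive semi-definite matrix $[a_i\cdot a_j]_{i,j}$.

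\begin{proposition}[Induction on the depth]
\label{prop}
Suppose that, for some $\ell\geq1$, the matrix $\Theta^{(\ell)}_X$ is positive semi-definite and $\hat\Sigma^{(\ell)}_X$ is the Gram matrix of pairwise non-proportional vectors $a_1,\dots,a_N\in\R^d$. Then $\hat\Sigma^{(L)}_X$ and $\Theta^{(L)}_X$ are strictly positive definite for every $L>\ell$.
\end{proposition}

\begin{proof}
Let $w$ be a standard Gaussian vector in $\R^d$. The centered Gaussian vector $(w\cdot a_i)_i$ has covariance $\hat\Sigma^{(\ell)}_X$, so we may take $f(x_i)=w\cdot a_i$ in~\eqref{cov} and~\eqref{ntk}. Given $u\in\R^N\setminus\{0\}$, put
\[
F(w)=\sum_{i=1}^Nu_i\,\s(w\cdot a_i),\qquad \xi=\big(u_i\,\dot\s(w\cdot a_i)\big)_{i=1}^N .
\]
The vector $\xi$ is defined almost surely, because each $a_i$ is non-zero. The function $F$ is continuous and, by Theorem~\ref{thm:poly}, not identically zero. As $w$ has a positive density, $\E[F(w)^2]>0$. Also $\xi^\intercal\Theta^{(\ell)}_X\xi\geq0$ by hypothesis. Therefore~\eqref{cov} and~\eqref{ntk} give
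\begin{align*}
u^\intercal\hat\Sigma^{(\ell+1)}_Xu&=\rho_W^2\,\E\big[F(w)^2\big]+\rho_b^2\beta^2\Big(\sum_iu_i\Big)^2>0,\\
u^\intercal\Theta^{(\ell+1)}_Xu&=\rho_W^2\,\E\big[\xi^\intercal\Theta^{(\ell)}_X\xi\big]+\E\big[F(w)^2\big]+\beta^2\Big(\sum_iu_i\Big)^2>0 .
\end{align*}
This settles $L=\ell+1$. A strictly positive definite matrix is the Gram matrix of linearly independent vectors, namely the columns of its square root. So the hypotheses hold again at level $\ell+1$, and the claim follows by induction.
\end{proof}

It remains to check the hypotheses for $\ell=1$. By~\eqref{first}, $\Theta^{(1)}_X$ is the Gram matrix of the vectors $(x_i/\sqrt{n_0},\beta)$, so it is positive semi-definite, and $\hat\Sigma^{(1)}_X$ is the Gram matrix of
\[
a_i=(\alpha x_i,\gamma)\in\R^{n_0+1}.
\]

\subsection{Networks with biases}

\begin{corollary}[Theorem~\ref{thm:bias}]
If $\beta\neq0$ and the inputs are distinct, then $\Theta^{(L)}_X$ is strictly positive definite for every $L\geq2$.
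\end{corollary}

\begin{proof}
The $a_i$ are distinct and have the same last coordinate $\gamma\neq0$, so they are pairwise non-proportional. Apply Proposition~\ref{prop} with $\ell=1$.
\end{proof}

\subsection{Networks with no biases}

\begin{corollary}[Theorem~\ref{thm:nobias}]
If $\beta=0$ and the inputs are pairwise non-proportional, then $\Theta^{(L)}_X$ is strictly positive definite for every $L\geq2$.
\end{corollary}

\begin{proof}
The vectors $a_i=(\alpha x_i,0)$ are pairwise non-proportional because the $x_i$ are. Apply Proposition~\ref{prop} with $\ell=1$.
\end{proof}

\end{document}
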